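# Open-Loop and Rate-Limited Transmitter Actions in Secure Integrated Sensing and Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the finite-alphabet secure integrated sensing and communication (ISAC) model of Welling, Günlü, and Yener, the transmitter has an action encoder, which steers the channel states, and a channel encoder, which observes the actions. We ask which of the two needs the channel output feedback, and at what rate, by giving each encoder its own rate-limited feedback link. For physically-degraded channels, the strong secrecy-distortion region is determined for every pair of link rates, under partial and full secrecy. Contrary to a statement in the original work, open-loop actions can strictly reduce the secure rate, even in that work's binary example. For reversely-physically-degraded channels, inner and outer bounds are given, and the region is determined in three cases. The inner bound is not always tight: on one such channel with open-loop actions, feedback to the channel encoder is worth strictly more than an unlimited key shared by that encoder and the legitimate receiver.

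## I. Introduction

An ISAC transmitter uses one waveform to send data and to probe its surroundings [2]. A probed target can listen to the data, but the reflections also give the transmitter randomness that it shares with the legitimate receiver. Günlü *et al.* [3] showed that, for degraded channels, the best use of this feedback is to extract a secret key.

Welling, Günlü, and Yener [1] added transmitter actions in the sense of Weissman [4], such as the choice of a beam. They found the secrecy-distortion regions of physically- and reversely-physically-degraded channels when both encoders receive the entire feedback. Finite blocklengths are treated in [5], and the area is surveyed in [6].

This paper asks *where the feedback has to be delivered*. A beam controller may run on a precomputed schedule, or be reached only through a slow control link. Sections I and III of [1] state that the regions are the same whether the feedback reaches both encoders or the channel encoder alone. The code in [1], however, passes a one-time-padded index to the action encoder, and we show that this cannot be avoided in general. For physically-degraded channels, open-loop actions add exactly one constraint on the secure rate:
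$$R_2\le I(A,X;Y_1,S_1)-I(A;Y_2,S_2).\tag{1}$$
More generally, we determine the region of these channels for arbitrary link rates to the two encoders. For a given input distribution, the gain from feedback equals the rate at which the encoders could jointly *convey the key to the eavesdropper*. For reversely-physically-degraded channels we obtain bounds, three exact cases, and an example in which key extraction is not optimal. The general reversely-physically-degraded case remains open.

Key extraction from feedback is due to Ahlswede and Cai [7], and rate-limited feedback to a single encoder was studied in [8]. Action-dependent wiretap channels with feedback and noncausal state knowledge appear in [9]. We treat the two encoders as the users of a cribbing multiple-access channel, whose capacity region is due to Willems and van der Meulen [10]. The resolvability conditions behind our secrecy analysis are those of Cuff [11] and of Helal, Bloch, and Nosratinia [12]. The latter also give achievable secrecy rates without feedback. Uses of feedback beyond key extraction are known for non-degraded channels [13], [14], and our example borrows from [14] the use of retransmissions against an eavesdropper.

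Section II defines the model. Section III treats partial secrecy, and Section IV treats full secrecy. Section V finds the link rates needed in the binary example of [1].

## II. Problem Definition

The channel is memoryless with law $P_{S_1S_2|A}P_{Y_1Y_2|S_1S_2X}$, all alphabets are finite, and logarithms are binary. We write
$$T=(A,X),\qquad G_1=(Y_1,S_1),\qquad G_2=(Y_2,S_2).$$
The legitimate receiver observes $G_1^n$ and the eavesdropper observes $G_2^n$. The message $M=(M_1,M_2)$ is uniform on $\mathcal M_1\times\mathcal M_2$. Let $L$ consist of $M$ and all local randomness of the transmitter.

The transmitter's sensing unit receives perfect output feedback. Before channel use $i$, it sends $J_{\mathrm a,i}$ to the action encoder and $J_{\mathrm x,i}$ to the channel encoder. These are functions of $(L,T^{i-1},Y_1^{i-1},Y_2^{i-1})$, are seen by neither receiver, and satisfy
$$\sum_{i=1}^n\log|\mathcal J_{u,i}|\le nC_u,\qquad u\in\{\mathrm a,\mathrm x\},$$
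where $C_{\mathrm a},C_{\mathrm x}\in[0,\infty]$. The inputs and the state estimates are
$$A_i=\mathsf{Enc}_{\mathrm{Act},i}(L,J_{\mathrm a}^i),\qquad X_i=\mathsf{Enc}_i(L,A^i,J_{\mathrm x}^i),\qquad \widehat S_j^n=\mathsf{Est}_j(T^n,Y_1^n,Y_2^n).$$
The model of [1] is $C_{\mathrm a}=C_{\mathrm x}=\infty$. The actions are *open-loop* if $C_{\mathrm a}=0$.

**Definition 1.** A tuple $(R_1,R_2,D_1,D_2)$ with $R_1,R_2\ge0$ is *achievable* under partial secrecy if, for every $\delta>0$, some code of some length $n$ satisfies, for $j=1,2$,
$$\tfrac1n\log|\mathcal M_j|\ge R_j-\delta,\qquad \Pr[\widehat M\ne M]\le\delta,$$
$$I(M_2;G_2^n)\le\delta,\qquad \tfrac1n\sum_{i=1}^n\mathbb E[d_j(S_{j,i},\widehat S_{j,i})]\le D_j+\delta,$$
where $d_1,d_2$ are bounded. The closure of the set of achievable tuples is $\mathcal R(C_{\mathrm a},C_{\mathrm x})$. *Full secrecy* is the case $M=M_2$. ◊

**Definition 2.** The channel is *physically-degraded* if $T-G_1-G_2$ is a Markov chain for every $P_{AX}$. It is *reversely-physically-degraded* if $T-G_2-G_1$ is a Markov chain for every $P_{AX}$. These classes contain those of [1, Definition 2]. ◊

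**Remark 1.** The converses allow the encoders to share their randomness. The achievability proofs need only private randomness at each encoder, and link messages that depend only on past values of $Y_1$.

For a distribution $P_{AX}$ and $j=1,2$, define
$$I_j=I(A,X;G_j),\qquad \kappa=H(Y_1|A,X,G_2),$$
$$\Gamma_j=\min\big\{C_{\mathrm a}+C_{\mathrm x},\ \ C_{\mathrm a}+I(X;G_j|A),\ \ C_{\mathrm x}+H(A),\ \ I_j\big\}.\tag{2}$$
Thus $\Gamma_j$ is the largest sum rate in the cribbing region of [10] for receiver $j$ and input $P_{AX}$, when the two rates are capped at $C_{\mathrm a}$ and $C_{\mathrm x}$. As in [1], [2], let $\widehat S_j$ be a value $\hat s$ that minimizes $\mathbb E[d_j(S_j,\hat s)|T,Y_1,Y_2]$.

## III. ISAC with Rate-limited Feedback Links Under Partial Secrecy

We begin with physically-degraded channels. The complete proof is in Appendix A.

**Theorem 1** (Physically-degraded). *For a physically-degraded ISAC channel and any $C_{\mathrm a},C_{\mathrm x}$, the region $\mathcal R(C_{\mathrm a},C_{\mathrm x})$ is the union over all $P_{AX}$ of the tuples satisfying*
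$$R_1+R_2\le I_1,\tag{3}$$
$$R_2\le I_1-I_2+\min\{\kappa,\Gamma_2\},\tag{4}$$
$$D_j\ge\mathbb E[d_j(S_j,\widehat S_j)],\qquad j=1,2.\tag{5}$$

*Proof Sketch:* We prove two bounds that hold for every channel. Together with (3) and (5), the condition
$$R_2\le[I_1-I_2]^++\min\{\kappa,\Gamma_1,\Gamma_2\}\tag{6}$$
gives an inner bound, where $[b]^+=\max\{b,0\}$. Likewise,
$$R_2\le I(T;G_1|G_2)+\min\{\kappa,\Gamma_2\}\tag{7}$$
gives an outer bound. Under physical degradation both reduce to (4).

For (6), each encoder sends its own index. One part of the index is protected by wiretap coding, and another is padded with that encoder's share of a key from the previous block. The channel encoder uses a tree code indexed by the action history. Key bits given only to the action encoder therefore also randomize the channel inputs.

For (7), the gain over $I(T;G_1|G_2)$ is at most $\frac1nH(G_2^n|L)-H(G_2|T)$. Each term of $\Gamma_2$ bounds this quantity through one cut between the sensing unit and the eavesdropper. ∎

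**Remark 2.** For $C_{\mathrm a}=C_{\mathrm x}=\infty$, Theorem 1 gives [1, Theorem 1], in which $V=(A,X)$ is an optimal choice. For $(C_{\mathrm a},C_{\mathrm x})=(0,\infty)$, it adds the constraint (1). For $(\infty,0)$, it adds $R_2\le I_1-I_2+H(A)$.

The next result is proved in Appendix B.

**Theorem 2** (Reversely-physically-degraded). *For a reversely-physically-degraded ISAC channel, $\mathcal R(C_{\mathrm a},C_{\mathrm x})$ contains the union over all $P_{AX}$ of the tuples satisfying (3), (5), and*
$$R_2\le\min\{H(Y_1|Y_2,S_2),\ \Gamma_1\}.\tag{8}$$
*It is contained in the union obtained by replacing $\Gamma_1$ with $\Gamma_2$. The inner bound equals $\mathcal R(C_{\mathrm a},C_{\mathrm x})$ in each of the following cases:*

1. *$C_{\mathrm x}=0$;*
2. *$C_{\mathrm a}\ge\log|\mathcal A|$;*
3. *the action is a function of $(Y_2,S_2)$.*

*Proof Sketch:* The bounds specialize (6) and (7). Given (3), they differ only in the second term of (2), which is inactive in the first two cases. In the third case, we also apply the converse to an eavesdropper who keeps only the actions. ∎

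## IV. ISAC with Rate-limited Feedback Links Under Full Secrecy

Replacing $M_1$ by private randomness, as at the end of the achievability proof, and rearranging (4) gives the following.

**Corollary 1** (Physically-degraded). *For a physically-degraded ISAC channel under full secrecy, the largest rate at distortions $(D_1,D_2)$ is the maximum, over all $P_{AX}$ satisfying (5), of*
$$I_1-\max\big\{0,\ \ I_2-\kappa,\ \ I_2-C_{\mathrm a}-C_{\mathrm x},\ \ I(A;G_2)-C_{\mathrm a},\ \ I_2-H(A)-C_{\mathrm x}\big\}.\tag{9}$$

The loss from open-loop actions can be total. Let $A$ be binary with $S_1=S_2=A$, let $Y_1$ be an independent fair bit, and let $X$ and $Y_2$ be constant. This channel is degraded in both directions, and (9) gives the rate $\min\{C_{\mathrm a},1\}$ for every $C_{\mathrm x}$.

In all the exact results above, the encoders use the feedback only as a source of key. We now show that this can be suboptimal for a reversely-physically-degraded channel. Let $\mathcal A=\mathcal X=\{0,1\}$. Let $S_2$ equal $A$ or a blank symbol $\ast$, each with probability $1/2$. With an independent fair bit $N$, set
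$$S_1=(S_2,N),\qquad Y_1=\begin{cases}X,&N=1,\\ \mathrm e,&N=0,\end{cases}\qquad Y_2=\big(X,\mathbf 1\{X=S_2\}\big).\tag{10}$$
Take $d_1=0$, and let $d_2$ be the Hamming distortion. This channel is reversely-physically-degraded, and the eavesdropper sees every channel input. The following is proved in Appendix C.

**Theorem 3** (Feedback can be worth more than any key). *Consider (10) under full secrecy, with $C_{\mathrm a}=0$ and $D_2=p/2$, where $0<p<1/2$. Let $H_b$ denote the binary entropy function.*

1. *The inner bound (8) is at most $H_b(p)/2$ for every $C_{\mathrm x}$. The same bound holds for all codes if the channel encoder's link is replaced by a key of arbitrary length, known only to that encoder and the legitimate receiver.*
2. *With $C_{\mathrm x}=\infty$ and no pre-shared key, a rate strictly larger than $H_b(p)/2$ is achievable.*

*Proof Sketch:* Hold each action for $k$ channel uses, and repeat each channel input until it is received unerased. The legitimate receiver still obtains independent samples, so repetition costs it nothing. The eavesdropper cannot tell a repetition from a fresh sample with the same value. For large $k$ and a suitable action distribution, the eavesdropper learns less about the action than the legitimate receiver does. The actions can then carry a wiretap code in addition to the key-protected rate. ∎

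## V. Binary Secure ISAC Channels with Rate-limited Feedback Links

In the example of [1, Section V], all variables are binary and $Y_j=S_jX$. The state $S_1$ is $\mathrm{Bern}(1-\lambda)$ if $A=0$ and $\mathrm{Bern}(\lambda)$ if $A=1$. The state $S_2$ is $S_1$ multiplied by an independent $\mathrm{Bern}(\alpha)$ variable, so the channel is physically-degraded. For $0<\lambda<1/3$ and $0<\alpha\le1$, define
$$\pi=\frac{2/3-\lambda}{1-2\lambda},\qquad h=\pi H_b(\alpha(1-\lambda))+(1-\pi)H_b(\alpha\lambda),$$
$$c_1=H_b(2\alpha/3)-h,\qquad c_2=c_1+\tfrac{2\alpha}{3},\qquad \kappa_0=\tfrac12\big(H_b(\lambda)+\tfrac23H_b(\alpha)-h\big).$$
The following is proved in Appendix D.

**Lemma 1.** *Suppose that $\kappa_0\ge c_2$, which holds for all sufficiently small $\alpha$, and impose no distortion constraints. The legitimate receiver's capacity, $\log3-H_b(\lambda)$, is achievable under full secrecy if and only if*
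$$C_{\mathrm a}\ge c_1,\qquad C_{\mathrm a}+C_{\mathrm x}\ge c_2,\qquad C_{\mathrm x}\ge c_2-H_b(\pi).$$
*Moreover, $c_1>0$.*

For $\lambda=0.1$ and $\alpha=0.2$, we have $c_1\approx0.044$, $c_2\approx0.177$, $\kappa_0\approx0.214$, and $H_b(\pi)\approx0.871$. The full capacity of about $1.116$ bits can thus be secured with no feedback to the channel encoder. It cannot be secured without feedback to the action encoder.

## Appendix A. Proof of Theorem 1

Physical degradation gives $I(T;G_1|G_2)=I_1-I_2$ and $\Gamma_2\le\Gamma_1$. It therefore suffices to prove the bounds (6) and (7), which we do for an arbitrary channel.

**Achievability:** Fix $P_{AX}$. Throughout, $u$ ranges over $\{\mathrm a,\mathrm x\}$, and $|V|$ is the length of a bit string $V$. An event is *negligible* if its probability decays exponentially in $n$.

*Rate allocation.* Put $g=\min\{\kappa,\Gamma_1,\Gamma_2\}$ and $\xi=\min_jI(X;G_j|A)$. Since $H(A)+I(X;G_j|A)\ge I_j$, we have $H(A)+\xi\ge\min\{I_1,I_2\}\ge g$. Together with (2), this gives
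$$g\le\min\{C_{\mathrm a},H(A)\}+\min\{C_{\mathrm x},\xi\}.$$
Splitting $g$ accordingly and then raising the coordinates, we obtain numbers $0\le g_u\le\rho_u\le r_u$ with
$$\begin{aligned}
&g_{\mathrm a}\le C_{\mathrm a},&&g_{\mathrm x}\le C_{\mathrm x},&&g_{\mathrm a}+g_{\mathrm x}=g,\\
&\rho_{\mathrm a}\le H(A),&&\rho_{\mathrm x}\le\xi,&&\rho_{\mathrm a}+\rho_{\mathrm x}=\min\{I_1,I_2\},\\
&r_{\mathrm a}\le H(A),&&r_{\mathrm x}\le I(X;G_1|A),&&r_{\mathrm a}+r_{\mathrm x}=I_1.
\end{aligned}\tag{11}$$

*Code for one block.* Fix $\eta\in(0,1)$ and put $\bar n=(1-\eta)n$. Let $W=(W_{\mathrm a},W_{\mathrm x})$ be uniform, where $W_u=(V_u,V_u',V_u'')$ consists of bit strings of lengths
$$\lfloor\bar n(r_u-\rho_u)\rfloor,\qquad\lfloor\bar ng_u\rfloor,\qquad\lfloor\bar n(\rho_u-g_u)\rfloor.$$
The codebook $\mathcal C$ has the following independent entries:

- a sequence $a^n(w_{\mathrm a})\sim P_A^n$ for each $w_{\mathrm a}$;
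- a symbol $x_i(w_{\mathrm x},a^i)\sim P_{X|A}(\cdot|a_i)$ for each $w_{\mathrm x}$, each $i\le n$, and each $a^i\in\mathcal A^i$.

The encoders send $A^n=a^n(W_{\mathrm a})$ and $X_i=x_i(W_{\mathrm x},A^i)$. Write $t^n(w)$ for the input sequence produced by the index $w$. Averaged over $\mathcal C$, the triples $(T_i,G_{1,i},G_{2,i})$ are i.i.d.

Define
$$\Lambda_j(t^\ell)=\prod_{i=1}^{\ell}\frac{P_{G_j|T}(G_{j,i}|t_i)}{P_{G_j}(G_{j,i})},\qquad
\Lambda_j^A=\prod_{i=1}^{n}\frac{P_{G_j|A}(G_{j,i}|A_i)}{P_{G_j}(G_{j,i})},\qquad
\Sigma_j=\sum_{\ell=0}^nP_A^\ell(A^\ell)\Lambda_j(T^\ell).$$
Given $(W,T^n,G_j^n)$, the unused entries of $\mathcal C$ keep their original joint law. Hence, for $w\ne W$,
$$\mathbb E\big[\Lambda_j(t^n(w))\,\big|\,W,T^n,G_j^n\big]\le
\begin{cases}
1,&w_{\mathrm a}\ne W_{\mathrm a},\ w_{\mathrm x}\ne W_{\mathrm x},\\
\Lambda_j^A,&w_{\mathrm a}=W_{\mathrm a},\ w_{\mathrm x}\ne W_{\mathrm x},\\
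\Sigma_j,&w_{\mathrm a}\ne W_{\mathrm a},\ w_{\mathrm x}=W_{\mathrm x}.
\end{cases}\tag{12}$$
In the first case all symbols are fresh, and in the second case the channel inputs are fresh given $A^n$. In the third case, split the expectation according to the length $\ell$ of the longest common prefix of $a^n(w_{\mathrm a})$ and $A^n$. The first $\ell$ actions agree with probability $P_A^\ell(A^\ell)$, and then $t^\ell(w)=T^\ell$. All later symbols use unused entries, so they contribute a factor of at most one.

Fix $\tau>0$. By Hoeffding's inequality and a union bound over $\ell$, outside a negligible event we have
$$\begin{aligned}
|\log\Lambda_j(T^n)-nI_j|&\le n\tau,\\
\log\Lambda_j^A&\le n(I(A;G_j)+\tau),\\
\log\Sigma_j&\le n([I_j-H(A)]^++\tau).
\end{aligned}\tag{13}$$

*Reliability.* Maximum-likelihood decoding fails only if $\Lambda_1(t^n(w))\ge\Lambda_1(T^n)$ for some $w\ne W$. On the event (13), Markov's inequality bounds the contributions of the three classes in (12) by
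$$2^{\bar nI_1-nI_1+n\tau},\qquad 2^{\bar nr_{\mathrm x}-nI(X;G_1|A)+2n\tau},\qquad 2^{\bar nr_{\mathrm a}-n\min\{I_1,H(A)\}+2n\tau}.$$
A class is empty if its rate, respectively $I_1$, $r_{\mathrm x}$, or $r_{\mathrm a}$, is zero. Otherwise its contribution vanishes for small $\tau$, by (11).

*Security.* We use privacy amplification [15] in the following form. Let $F=f(V)$, where the random map $f$ is independent of $(V,Z)$ and any two distinct inputs collide with probability at most $2^{-|F|}$. Given $(V,Z)$, the mean of $P(F|Z,f)$ is at most $P(V|Z)+2^{-|F|}$. Jensen's inequality then gives
$$|F|-H(F|Z,f)\le\mathbb E\log\big(1+2^{|F|}P(V|Z)\big).\tag{14}$$
If $|F|=O(n)$, the right side vanishes whenever $2^{|F|}P(V|Z)$ is exponentially small outside a negligible event.

We choose three independent hash functions. Let $K=(K_{\mathrm a},K_{\mathrm x})$ be the image of $Y_1^n$ under a uniformly random map, with $|K_u|=|V_u'|$. Let $F_u=f_u(V_u)$, where $f_u$ is a uniformly random surjective binary linear map and
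$$|F_u|=\big[\,|V_u|-\lceil n\eta(I_2+5)\rceil\,\big]^+.$$
Empty strings need no analysis.

For the key, $P(Y_1^n|W,G_2^n,\mathcal C)=\prod_iP_{Y_1|TG_2}(Y_{1,i}|T_i,G_{2,i})$. This is at most $2^{-n(\kappa-\tau)}$ outside a negligible event. Since $|K|\le\bar n\kappa$, the bound (14) vanishes for $K$ with $Z=(W,G_2^n,\mathcal C)$.

If $I_1\le I_2$, both strings $V_u$ are empty. Suppose that $I_1>I_2$, and let
$$\Phi=P(G_2^n|V_{\mathrm a},V_{\mathrm x},\mathcal C)/P_{G_2}^n(G_2^n).$$
This is the average of $\Lambda_2(t^n(w))$ over the $\nu_{\mathrm a}\nu_{\mathrm x}$ indices that share $(V_{\mathrm a},V_{\mathrm x})$ with $W$, where $\nu_u=2^{|V_u'|+|V_u''|}\ge2^{\bar n\rho_u-2}$. By (12),
$$\mathbb E[\Phi|W,T^n,G_2^n]\le1+\frac{\Lambda_2(T^n)}{\nu_{\mathrm a}\nu_{\mathrm x}}+\frac{\Lambda_2^A}{\nu_{\mathrm a}}+\frac{\Sigma_2}{\nu_{\mathrm x}}.\tag{15}$$
From (11) we obtain
$$\rho_{\mathrm a}+\rho_{\mathrm x}=I_2,\qquad\rho_{\mathrm a}\ge I(A;G_2),\qquad\rho_{\mathrm x}\ge[I_2-H(A)]^+.$$
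On the event (13) with $\tau=\eta$, the right side of (15) is therefore at most $2^{n\eta(I_2+2)}$ for large $n$. By Markov's inequality, $\Phi\le2^{n\eta(I_2+3)}$ outside a negligible event.

Moreover, the event $P(G_2^n|V_{\mathrm x},\mathcal C)<2^{-n\eta}P_{G_2}^n(G_2^n)$ has probability at most $2^{-n\eta}$. Bayes' rule now gives
$$P(V_{\mathrm a}|V_{\mathrm x},G_2^n,\mathcal C)\le2^{-|V_{\mathrm a}|+n\eta(I_2+4)}$$
outside a negligible event. Thus (14) vanishes for $F_{\mathrm a}$ with $Z=(V_{\mathrm x},G_2^n,\mathcal C)$. The same argument applies to $F_{\mathrm x}$ with $Z=(V_{\mathrm a},G_2^n,\mathcal C)$.

By the chain rule, $|F_{\mathrm a}|+|F_{\mathrm x}|+|K|-H(F_{\mathrm a},F_{\mathrm x},K|G_2^n)$ is at most the sum of these three entropy deficits. Its mean over the codebook and hash functions thus vanishes. So do the mean error probability and, by the law of large numbers, the mean absolute deviations of the block distortions from $\mathbb E[d_j(S_j,\widehat S_j)]$. All these quantities are nonnegative, so we can fix a codebook and hash functions for which each is at most some $\delta_n\to0$. In particular,
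$$H(F_{\mathrm a},F_{\mathrm x},K|G_2^n)\ge|F_{\mathrm a}|+|F_{\mathrm x}|+|K|-\delta_n.\tag{16}$$

*Chaining.* Use this code in $B$ blocks, indexed by superscripts, and write $\mathbf G_2^b$ for the eavesdropper's observation in block $b$. Since $f_u$ is linear and surjective, $W_u$ is in bijection with a triple of bit strings $(F_u,V_u',O_u)$. In block $b$, encoder $u$ fills $F_u^b$ with bits of $M_2$ and $O_u^b$ with bits of $M_1$. In block 1, it also fills $V_u'$ with bits of $M_1$. For $b\ge2$, it receives $K_u^{b-1}$ over its link and sets
$$V_u'^{\,b}=\widetilde M_u^b\oplus K_u^{b-1},$$
where $\widetilde M_u^b$ consists of further bits of $M_2$. The link constraints hold because $|K_u|\le nC_u$. The legitimate receiver computes every key from its own output, so it recovers $M$ with error probability at most $B\delta_n$.

The message bits are fresh and uniform, so $W^b$ is uniform and independent of the earlier blocks. The blocks, each consisting of an index and the channel outputs, are therefore i.i.d. copies of the experiment above. This gives the distortion constraints.

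For secrecy, write $M_2=(\Theta^1,\dots,\Theta^B)$, where $\Theta^b=(F_{\mathrm a}^b,F_{\mathrm x}^b,\widetilde M_{\mathrm a}^{b+1},\widetilde M_{\mathrm x}^{b+1})$ and $\widetilde M_u^{B+1}$ is empty. The variables $\Theta^{b+1:B}$ are functions of blocks $b+1,\dots,B$. For $b<B$, conditioning on all blocks other than $b$ gives
$$H(\Theta^b|\Theta^{b+1:B},\mathbf G_2^{1:B})\ge H(F_{\mathrm a}^b,F_{\mathrm x}^b,K^b|\mathbf G_2^b)\ge|\Theta^b|-\delta_n.$$
For $b=B$, the same lower bound follows by dropping $K$ from (16). Summing over $b$ yields $I(M_2;\mathbf G_2^{1:B})\le B\delta_n$.

Let $n\to\infty$, then $B\to\infty$, and then $\eta\to0$. This achieves $R_2=[I_1-I_2]^++g$ and $R_1=I_1-R_2$. The remaining rate pairs follow by relabeling bits of $M_2$ as bits of $M_1$, and by replacing message bits with private random bits of the one encoder that uses them.

**Remark 3.** In [1], the channel encoder is given only the current action. This suffices for Theorem 1 when $C_{\mathrm a}=0$, even with private randomness. Take $\rho=(I(A;G_2),I(X;G_2|A))$ and $r=(I(A;G_1),I(X;G_1|A))$, and index the entries as $x_i(w_{\mathrm x},a_i)$. In (12) and (15), condition also on the i.i.d. maps $U_i=x_i(W_{\mathrm x},\cdot)$, which are independent of $A^n$. Then $\Sigma_j$ is replaced by $\prod_iP(G_{j,i}|U_i)/P(G_{j,i})$, whose exponent is $I(U;G_j)\le I(X;G_j|A)$. Hence $r_{\mathrm a}\le I_1-I(U;G_1)$ and $\rho_{\mathrm x}\ge I(U;G_2)$, which is what the reliability and security steps require.

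**Converse:** Take a code as in Definition 1. Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else, and put $(T,G_1,G_2)=(T_Q,G_{1,Q},G_{2,Q})$. We use two facts. First, $T_i$ is a function of $(L,Y_1^{i-1},Y_2^{i-1})$. Second, given $T_i$, the pair $(G_{1,i},G_{2,i})$ is independent of $L$ and of the past.

*Bound on $R_1+R_2$.* By Fano's inequality, for some $\epsilon$ that vanishes with $\delta$,
$$\log|\mathcal M_1||\mathcal M_2|\le I(M;G_1^n)+n\epsilon\le\sum_{i=1}^n\big[H(G_{1,i})-H(G_{1,i}|T_i)\big]+n\epsilon\le nI_1+n\epsilon.$$

*Bound on $R_2$.* Let $Z_i$ be any fixed function of $G_{2,i}$, and put $Z=Z_Q$. Then
$$\begin{aligned}
\log|\mathcal M_2|-n\epsilon-\delta
&\overset{(a)}\le I(M_2;G_1^n|Z^n)\le I(L;G_1^n|Z^n)\\
&=H(G_1^n|Z^n)-H(G_1^n,Z^n|L)+H(Z^n|L)\\
&\overset{(b)}\le nH(G_1|Z)-nH(G_1,Z|T)+H(Z^n|L)\\
&=nI(T;G_1|Z)+\big[H(Z^n|L)-nH(Z|T)\big].
\end{aligned}\tag{17}$$
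Here $(a)$ uses Fano's inequality and $I(M_2;Z^n)\le\delta$. Step $(b)$ uses the chain rule, with $T_i$ added to the conditioning in the $i$th term of $H(G_1^n,Z^n|L)$.

The link constraints give
$$H(A^n|L)\le n\min\{C_{\mathrm a},H(A)\},\qquad H(X^n|L,A^n)\le nC_{\mathrm x}.\tag{18}$$
We also have the four bounds
$$\begin{aligned}
H(G_2^n|L)&\le H(A^n|L)+H(X^n|L,A^n)+nH(G_2|T),\\
H(G_2^n|L)&\le H(A^n|L)+nH(G_2|A),\\
H(G_2^n|L)&\le nH(G_2),\\
H(G_2^n|L)&\le H(Y_1^n,G_2^n|L)=nH(Y_1,G_2|T).
\end{aligned}$$
The last equality holds because $(L,Y_1^{i-1},G_2^{i-1})$ determines $T_i$. For $Z=G_2$, these bounds and (18) show that the bracket in (17) is at most $n\min\{\kappa,\Gamma_2\}$.

*Distortion.* Later inputs depend on the states only through the feedback, so $S_{j,i}-(T_i,Y_{1,i},Y_{2,i})-(T^n,Y_1^n,Y_2^n)$ is a Markov chain. The per-letter estimator is therefore optimal, and $D_j+\delta\ge\mathbb E[d_j(S_j,\widehat S_j)]$.

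All bounds hold for the same $P_{AX}$ and are continuous in it. Letting $\delta\to0$ along a sequence on which $P_{AX}$ converges gives (3), (5), and (7). The same compactness argument shows that the outer region is closed. ∎

## Appendix B. Proof of Theorem 2

The chain $T-G_2-G_1$ gives
$$I(T;G_1|G_2)=0,\qquad I_1\le I_2,\qquad\Gamma_1\le\Gamma_2,\qquad\kappa=H(Y_1|G_2).$$
Substituting these into (6) and (7) proves the two bounds. Since (3) implies $R_2\le I_1$, the only constraint of (8) missing from the outer bound is
$$R_2\le C_{\mathrm a}+I(X;G_1|A).\tag{19}$$
If $C_{\mathrm x}=0$, then (19) follows from $R_2\le C_{\mathrm a}+C_{\mathrm x}$. If $C_{\mathrm a}\ge\log|\mathcal A|$, it follows from $R_2\le I_1$. If $A$ is a function of $G_2$, apply (17) with $Z=A$ as well. The bracket is then $H(A^n|L)\le nC_{\mathrm a}$, which gives (19) for the same $P_{AX}$. ∎

## Appendix C. Proof of Theorem 3

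If $X=A$, then $Y_2$ reveals $S_2$ to the transmitter. If $X\ne A$, the feedback is independent of $S_2$ given $T$. The distortion constraint is therefore $\Pr[X\ne A]\le p$.

**Part 1:** Under this constraint,
$$I(X;G_1|A)=\tfrac12H(X|A)\le\tfrac12H_b(p),$$
which bounds (8).

Now replace the link by a key $K$ independent of $L$, with the estimators unchanged. The encoders receive no feedback, so $M-G_2^n-G_1^n$ is a Markov chain and $I(M;G_1^n)\le\delta$. Hence
$$I(M;G_1^n,K)\le\delta+I(K;L,G_1^n)=\delta+H(G_1^n|L)-H(G_1^n|L,K)\le\delta+nI(X;G_1|A).$$
The last step holds because $L$ determines $A^n$ and $(L,K)$ determines $T^n$. Fano's inequality and the distortion argument of Appendix A complete this part.

**Part 2:** Group $k$ channel uses into one use of a new memoryless channel. Its action is a bit $A$, held for all $k$ uses. Its input is $U=(U_1,\dots,U_k)\in\{0,1\}^k$, which the channel encoder sends as
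$$X_i=U_{1+N_1+\dots+N_{i-1}}.$$
This is possible because $Y_1^{i-1}$ determines $N^{i-1}$. Given $A=a$, let the $U_i$ be i.i.d. with law $P_a$, where $P_a(a)=1-p$. Then $\Pr[X_i\ne A]=p$, so the per-letter estimators attain $D_2=p/2$.

The two observations are equivalent to $(S_2^k,Y_1^k)$ and $(S_2^k,X^k)$. Given $A$, the sequence $S_2^k$ is independent of $(U,N^k)$. Put
$$\xi_1=I(U;Y_1^k|A),\qquad\xi_2=I(U;X^k|A),\qquad\Delta=I(A;G_1^k)-I(A;G_2^k).$$
The unerased symbols are $U_1,\dots,U_{N_1+\dots+N_k}$, so $\xi_1=kH_b(p)/2$. The key rate of the new channel is
$$\kappa=H(N^k|A,U,X^k)=k-H(X^k|A,U)\ge\xi_2.$$
We show below that $\xi_2\le\xi_1$ and $\Delta>0$ for some $k$ and some $P_A$. The inner bound (6), applied to the new channel, then gives the rate
$$\frac{(\Delta+\xi_1-\xi_2)+\xi_2}{k}=\frac{H_b(p)}2+\frac\Delta k>\frac{H_b(p)}2.$$

*Proof that $\xi_2\le\xi_1$.* Given $N^k$, the sequence $X^k$ reveals exactly $1+N_1+\dots+N_{k-1}$ symbols of $U$. Thus
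$$\xi_2=\frac{k+1}2H_b(p)-I(U;N^k|X^k,A).\tag{20}$$
Let $\mathcal I$ be the set of $i\in\{2,\dots,k-2\}$ with $X_{i-1}\ne X_i=X_{i+1}\ne X_{i+2}$. Each $i$ in this range belongs to $\mathcal I$ with probability at least $p^3/8$. If $i\in\mathcal I$ starts the $m$th run of $X^k$, then the $m$th run of $U$ has length $1+N_i$. Hence $(U,X^k)$ determines $(N_i)_{i\in\mathcal I}$.

Given $A=a$, the law of $(X^k,N^{k-1})$ is
$$P_a(x_1)\prod_{i=1}^{k-1}\tfrac12\Big(\mathbf 1\{n_i=0,\ x_{i+1}=x_i\}+\mathbf 1\{n_i=1\}P_a(x_{i+1})\Big).$$
The $N_i$ are therefore independent given $(X^k,A)$. For $i\in\mathcal I$, the conditional probability that $N_i=1$ is $q/(1+q)$ with $q\in\{p,1-p\}$. It follows that
$$I(U;N^k|X^k,A)\ge H\big((N_i)_{i\in\mathcal I}\,\big|\,X^k,A\big)\ge\frac{(k-3)p^3}8H_b\Big(\frac p{1+p}\Big).$$
By (20), $\xi_2\le\xi_1$ for all large $k$ and every $P_A$.

*Proof that $\Delta>0$.* Both receivers learn $A$ from $S_2^k$ unless all its entries are blank. That event has probability $2^{-k}$ and is independent of $(A,U,N^k)$. Thus
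$$\Delta=2^{-k}\big[I(A;Y_1^k)-I(A;X^k)\big].$$
Let $\theta=D(P_1\|P_0)$. Then $D(P_{Y_1^k|A=1}\|P_{Y_1^k|A=0})=k\theta/2$.

Given $A=a$, the sequence $X^k$ is a stationary Markov chain with kernel $\frac12\mathbf 1_x+\frac12P_a$, where $\mathbf 1_x$ is the point mass at the current symbol. Hence $D(P_{X^k|A=1}\|P_{X^k|A=0})=\theta+(k-1)\theta'$, where
$$\theta'=\sum_xP_1(x)\,D\big(\tfrac12\mathbf 1_x+\tfrac12P_1\,\big\|\,\tfrac12\mathbf 1_x+\tfrac12P_0\big)<\frac\theta2.$$
This is the log-sum inequality, and it is strict because $P_1(x)\ne P_0(x)$. Fix $k$ large enough that $\xi_2\le\xi_1$ and $k\theta/2>\theta+(k-1)\theta'$.

Finally, let $\Pr[A=1]=\gamma$. For a finite-valued $Z$ whose two conditional laws have the same support,
$$I(A;Z)=\gamma D(P_{Z|A=1}\|P_{Z|A=0})+O(\gamma^2)\qquad\text{as }\gamma\to0.$$
Applying this to $Y_1^k$ and $X^k$ gives $\Delta>0$ for small $\gamma>0$. ∎

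## Appendix D. Proof of Lemma 1

The variable $G_1$ takes three values, and $H(G_1|T)=H_b(\lambda)$. Hence $I_1\le\log3-H_b(\lambda)$, with equality exactly when $G_1$ is uniform. Uniformity forces $\Pr[S_1=1]=2/3$, that is, $\Pr[A=0]=\pi$.

For any such input, $G_2$ has probabilities $(\alpha/3,\alpha/3,1-2\alpha/3)$ and $H(G_2|T)=H(S_2|A)=h$. Therefore
$$I_2=c_2,\qquad H(A)=H_b(\pi),\qquad I(A;G_2)\ge I(A;S_2)=c_1.$$
The expression (9) equals $\log3-H_b(\lambda)$ only if $G_1$ is uniform and the subtracted maximum is zero. This proves that the three conditions are necessary.

For sufficiency, take $\Pr[A=0]=\pi$ and let $X$ be uniform and independent of $A$. Then $G_1$ is uniform, $I(A;G_2)=c_1$, and
$$\kappa=\tfrac12H(S_1|A,S_2)=\tfrac12\big[H(S_1|A)+H(S_2|S_1)-H(S_2|A)\big]=\kappa_0\ge c_2.$$
Under the three conditions, the subtracted maximum in (9) is zero.

Finally, $c_1>0$ by strict concavity of $H_b$, since $0<\pi<1$ and $\alpha(1-\lambda)\ne\alpha\lambda$. As $\alpha\to0$, we have $c_2\to0$ and $\kappa_0\to H_b(\lambda)/2>0$, so the hypothesis holds for small $\alpha$. ∎
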